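\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Error of the Poisson and Newton Chord Samplers\\ on Nonspherical Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson kernel-based distribution is the law of the point at which
Brownian motion first leaves a ball, and it can be generated from one random
chord through the starting point. The same procedure runs on any star-shaped
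body. We determine how far its output then is from the Brownian exit law. If
the logarithm of the radial function is $L$-Lipschitz, the squared Hellinger
distance, the Kullback--Leibler divergence and the chi-square divergence are
all comparable to the squared Sobolev $H^1$ distance from the body to the
nearest ball. The constants depend only on $L$ and the dimension. No
convexity, symmetry or closeness to a ball is assumed, and the nearest ball
need not be centered at the starting point. For merely continuous radial
functions the lower bound holds with the $L^2$ distance. In particular,
exactness at a single starting point characterizes balls. The same estimates
hold for the Newton sampler, whose target is the law of the last exit.
\end{abstract}

\section{Introduction}

The Poisson kernel-based (PKB) distribution was brought into directional
statistics by \citet{GolzyMarkatou2020} as a model for clustering on the
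sphere. \citet{SablicaHornik2026} recently gave a direct generator for it. One
draws a uniformly random chord through an interior point $a$ of the ball and
picks an endpoint, with odds that make $a$ the conditional mean. Reversing the
odds gives their Newton kernel-based (NKB) distribution. The analytic form of
the first statement is a theorem of \citet{Malmheden1934}.

Neither the generator nor its target is tied to the ball. The PKB distribution
is the exit law, or harmonic measure, of Brownian motion started at $a$. Such
a law is attached to every bounded domain, and it is usually simulated by a
walk with many steps. The chord sampler needs only the two points in which a
line meets the boundary, and its output has the correct mean on every body. It
is therefore natural to ask how large its error is when the body is not a
ball, and which feature of the shape determines that error.

The literature on the chord construction addresses only whether the error
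vanishes. \citet[Theorem~4.1]{AKS2010} showed that a convex body on which it
is exact for every starting point is a ball, and they describe a stronger
result of Weinberger that also involves all starting points. For a single
starting point they reached the same conclusion when the body is centrally
symmetric about that point (their Theorem~7.1). They remarked that without
symmetry the conclusion does not seem to follow, because the hypothesis does
not locate a center. Quantitative results are available for other
characterizations of the ball by harmonic measure, notably its proportionality
to surface measure \citep{PreissToro2007, AgostinianiMagnanini2011,
CupiniLanconelli2025}. In those problems the extremal ball is centered at the
pole. The chord sampler is exact on every ball containing $a$, so the
comparison ball has to be found as part of the proof.

We determine the order of the error on all Lipschitz star bodies. Describe the
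body by the logarithm of its radial function about $a$. Then the Hellinger
distance between the sampled law and the exit law lies between two constant
multiples of the $H^1$ distance from the body to the family of balls
containing $a$ (Theorem~\ref{thm:main}). The error is thus of first order in
every nonspherical deformation, and it is governed by the slope of the
boundary as well as its position. Without any smoothness, the Hellinger
distance still controls the $L^2$ distance to a ball linearly
(Theorem~\ref{thm:L2}). The case of zero error removes the symmetry assumption
from the theorem of \citet{AKS2010}.

The proof has two parts. The first shows that the chord sampler overestimates
the variance by an amount at least quadratic in the distance to a suitable
ball. Since both laws have the same mean, the excess is also at most the
product of that distance and the sampling error, up to the square of the
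error, and a linear bound follows. In the plane the underlying variance
inequality is the first Lebedev--Milin inequality
\citep[Chapter~5]{Duren1983}. The second part gains one derivative from a
Rellich identity, a method developed for Lipschitz domains by
\citet{JerisonKenig1981} and applied to oblique derivatives by
\citet{Calderon1985}. We use it with the reflection of the radial direction in
the normal of the comparison ball, which gives a positive boundary term
however steep the boundary is.

We then transfer the estimates to the Newton sampler by an inversion. We also
show that neither the uniform line nor the endpoint rule characterizes the
ball by itself, which answers the question in Remark~5.4 of \citet{AKS2010}.

\section{The chord sampler on a star body}

Let $d\ge2$, let $\upsilon_d$ be the normalized surface measure on $\Sd$, and
place the starting point at the origin. A star body is an open set
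\[
  K=\{tv:\ v\in\Sd,\ 0\le t<r(v)\}
\]
with a positive continuous radial function $r$. Put $s(v)=r(-v)$. The chord
sampler draws $V\sim\upsilon_d$ and returns $r(V)V$ with probability
$s(V)/\{r(V)+s(V)\}$, and $-s(V)V$ otherwise. We denote its law by $\nu_K$.
Throughout, the boundary point $r(v)v$ is identified with its direction $v$.
Then $\nu_K$ has density
\begin{equation}\label{eq:k}
  k=\frac{2s}{r+s}=1-\tanh\Bigl(\frac{\log r-\log s}{2}\Bigr)
\end{equation}
with respect to $\upsilon_d$.

Let $(Z_t)$ be standard Brownian motion started at the origin, let $\tau$ be
its exit time from $K$, and let $\omega_K$ be the law of $Z_\tau$.
Conditioning on $V$ for the first law and optional stopping for the second
give
\begin{equation}\label{eq:moments}
  \int x\,d\nu_K=\int x\,d\omega_K=0,
  \qquad
  \int\norm{x}^2\,d\nu_K=\int rs\,d\upsilon_d,
  \qquad
  \int\norm{x}^2\,d\omega_K=d\,\E\tau.
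\end{equation}

Every ball containing the origin has the form $B=\{q>0\}$, where
$q(x)=m+2b\tr x-\norm{x}^2$ with $m>0$ and $b\in\R^d$. We mark the functions
belonging to $B$ by a subscript. Solving $q(tv)=0$ gives
\begin{equation}\label{eq:ball}
  q(tv)=\{r_B(v)-t\}\{t+s_B(v)\},
  \qquad
  \log r_B(v)=\tfrac12\log m+\arsinh\bigl(b\tr v/\sqrt m\bigr).
\end{equation}
Malmheden's theorem, in the form of \citet[Theorem~1]{SablicaHornik2026},
states that $\nu_B=\omega_B$.

We measure the error by the Hellinger distance $\Hel$, where
$\Hel^2=\int(\sqrt{d\omega_K}-\sqrt{d\nu_K})^2$. When $\omega_K$ has a density
$h$ with respect to $\upsilon_d$, we also use
$\KL=\int h\log(h/k)\,d\upsilon_d$ and $\chi^2=\int(h-k)^2/k\,d\upsilon_d$.
These satisfy the standard inequalities $\Hel^2\le\KL\le\chi^2$.

For functions on $\Sd$, write $\norm{g}_p$ for the norm in $L^p(\upsilon_d)$
and $\norm{g}_{1,p}=\norm{g}_p+\norm{\nabla g}_p$. The shape of $K$ is
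measured by
\begin{equation}\label{eq:delta}
  \delta_0(K)=\inf_B\norm{\log(r/r_B)}_2,
  \qquad
  \delta_1(K)=\inf_B\norm{\log(r/r_B)}_{1,2},
\end{equation}
where $B$ runs through all balls containing the origin. None of these
quantities changes under dilation, so we may normalize $\min r=1$. The letters
$c$ and $C$ denote positive constants that may change from line to line and
depend only on the parameters named in the statement being proved.

\section{A lower bound without smoothness}

The comparison ball comes from an extension of the power of a point to sets
other than balls. Let $\lambda$ be Lebesgue measure divided by the area of
$\Sd$, so that $d\lambda=t^{d-1}\,dt\,d\upsilon_d$ in polar coordinates. For a
bounded open set $K$ and $x\in K$ define
\begin{equation}\label{eq:power}
  \ell_K(x)=\log\varepsilon
  +\int_{\{y\in K:\,\norm{y-x}>\varepsilon\}}\frac{d\lambda(y)}{\norm{y-x}^{d}},
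  \qquad
  P_K(x)=\exp\{2\ell_K(x)\}.
\end{equation}
The value is the same for all $\varepsilon$ below the distance from $x$ to
$\partial K$. Up to a constant factor, $\ell_K$ is a renormalized potential of
\citet{OHara2012}, and it also occurs in the theory of the logarithmic
Laplacian \citep{ChenWeth2019}. For a star body, polar coordinates give
\begin{equation}\label{eq:P0}
  P_K(0)=\exp\int\log(rs)\,d\upsilon_d.
\end{equation}
For a ball $B=\{q>0\}$, the two segments of every chord through $x$ have
product $q(x)$, so $P_B=q$. Moreover,
\begin{equation}\label{eq:diff}
  \ell_K(z)-\ell_B(z)=\int\frac{1_K(y)-1_B(y)}{\norm{y-z}^{d}}\,d\lambda(y),
  \qquad z\in K\cap B,
\end{equation}
which shows that $P_K$ is smooth in $K$. To each $x\in K$ we attach the ball
whose power agrees with $P_K$ to first order at $x$,
\[
  B_x=\{q_x>0\},
  \qquad
  q_x(y)=P_K(x)+\nabla P_K(x)\tr(y-x)-\norm{y-x}^2.
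\]

\begin{lemma}\label{lem:power}
For $x\in K$ we have $\Delta P_K(x)=-2d\{1+\beta(x)\}$, where
\begin{equation}\label{eq:beta}
  \beta(x)=2\int_{K\triangle B_x}\frac{|q_x(y)|}{\norm{y-x}^{d+2}}\,d\lambda(y).
\end{equation}
If $K$ is a star body, the excess variance
$D=\int\norm{x}^2\,d(\nu_K-\omega_K)$ satisfies
\begin{equation}\label{eq:excess}
  D\ge P_K(0)-d\,\E\tau\ge d\,\E\int_0^\tau\beta(Z_t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$, and put $u=\ell_K-\ell_{B_x}$ and $\psi=1_K-1_{B_x}$. Near $x$ we
have $P_K=q_xe^{2u}$, and the choice of $q_x$ gives $u(x)=0$ and
$\nabla u(x)=0$. Hence
\[
  \Delta P_K(x)=-2d+2P_K(x)\,\Delta u(x).
\]
By \eqref{eq:diff}, the two vanishing conditions read
\[
  \int\psi(y)\frac{\norm{y-x}^2}{\norm{y-x}^{d+2}}\,d\lambda(y)=0,
  \qquad
  \int\psi(y)\frac{y-x}{\norm{y-x}^{d+2}}\,d\lambda(y)=0.
\]
Since $\Delta\norm{z}^{-d}=2d\norm{z}^{-d-2}$, they imply
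\[
  P_K(x)\,\Delta u(x)
  =2d\int\frac{\psi(y)P_K(x)}{\norm{y-x}^{d+2}}\,d\lambda(y)
  =2d\int\frac{\psi(y)q_x(y)}{\norm{y-x}^{d+2}}\,d\lambda(y).
\]
The product $\psi q_x$ equals $-|q_x|$ on $K\triangle B_x$ and vanishes
elsewhere. This proves the formula for $\Delta P_K$.

The first inequality in \eqref{eq:excess} follows from \eqref{eq:moments},
\eqref{eq:P0} and Jensen's inequality. For the second, let $\tau_\theta$ be
the exit time from $\theta K$, where $0<\theta<1$. Dynkin's formula gives
\[
  0\le\E P_K(Z_{\tau_\theta})
  =P_K(0)-d\,\E\int_0^{\tau_\theta}\{1+\beta(Z_t)\}\,dt,
\]
and we let $\theta\uparrow1$, using monotone convergence.
\end{proof}

\begin{theorem}\label{thm:L2}
Let $K$ be a star body with $1\le r\le\Lambda$. There are constants $M$ and
$C$, depending only on $d$ and $\Lambda$, and a ball $B$ containing the origin
with $1/M\le r_B\le M$, such that
\begin{equation}\label{eq:L2}
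  \delta_0(K)\le\norm{\log(r/r_B)}_2\le C\,\Hel.
\end{equation}
In particular, $\nu_K=\omega_K$ if and only if $K$ is a ball.
\end{theorem}

\begin{proof}
For $\norm{x}\le1/2$, definition \eqref{eq:power} gives
$1/4\le P_K(x)\le(\Lambda+1)^2$, and \eqref{eq:diff} with the unit ball gives
$\norm{\nabla P_K(x)}\le C$. The parameters of $B_x$ are
\[
  m=P_K(x)-x\tr\nabla P_K(x)-\norm{x}^2,
  \qquad
  b=x+\tfrac12\nabla P_K(x).
\]
There is therefore $\varepsilon\in(0,1/2)$, depending only on $d$ and
$\Lambda$, such that $1/8\le m\le C$ and $\norm{b}\le C$ whenever
$\norm{x}\le\varepsilon$. By \eqref{eq:ball}, the radial functions of these
balls lie between $1/M$ and $M$ for a suitable $M$.

The function $\beta$ is continuous and nonnegative, and Brownian motion needs
mean time $\varepsilon^2/d$ to reach distance $\varepsilon$. By
\eqref{eq:excess}, some $x$ with $\norm{x}\le\varepsilon$ has
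$\beta(x)\le D/\varepsilon^2$. Put $B=B_x$ and $q=q_x$. The denominator in
\eqref{eq:beta} is bounded above, so polar coordinates and \eqref{eq:ball}
give
\begin{equation}\label{eq:Dlower}
  D\ge c\int_{\Sd}\Bigl|\int_{r_B}^{r}|r_B-t|\,(t+s_B)\,t^{d-1}\,dt\Bigr|
  \,d\upsilon_d
  \ge c\,\norm{r-r_B}_2^2.
\end{equation}

The two laws have the same mass and the same mean, so
$D=\int q\,d(\omega_K-\nu_K)$. On $\partial K$ we have
$|q|\le C|r-r_B|\le C$, again by \eqref{eq:ball}. Let $f_1$ and $f_2$ be the
densities of $\omega_K$ and $\nu_K$ with respect to their sum, and write
\[
  f_1-f_2=\bigl(\sqrt{f_1}-\sqrt{f_2}\bigr)^2
  +2\sqrt{f_2}\,\bigl(\sqrt{f_1}-\sqrt{f_2}\bigr).
\]
The Cauchy--Schwarz inequality and $k\le2$ yield
\begin{equation}\label{eq:Dupper}
  D\le C\Hel^2+2\Hel\Bigl(\int q^2\,d\nu_K\Bigr)^{1/2}
  \le C\Hel^2+C\Hel\,\norm{r-r_B}_2.
\end{equation}
Together, \eqref{eq:Dlower} and \eqref{eq:Dupper} give
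$\norm{r-r_B}_2\le C\Hel$. Both radial functions are bounded below, so
\eqref{eq:L2} follows. If $\Hel=0$ then $K=B$, and the converse is Malmheden's
theorem.
\end{proof}

\section{The order of the error}

From now on $\min r=1$, and $\log r$ is $L$-Lipschitz for the geodesic
distance. Then $r\le e^{\pi L}$, and the outer unit normal $n$ exists almost
everywhere on $\partial K$ and satisfies
\begin{equation}\label{eq:angle}
  v\tr n=\bigl(1+\norm{\nabla\log r}^2\bigr)^{-1/2}\ge(1+L^2)^{-1/2}.
\end{equation}
Every convex body with $1\le r\le\Lambda$ qualifies, with
$L=(\Lambda^2-1)^{1/2}$. Let $\sigma$ be surface measure on $\partial K$
divided by the area of $\Sd$. The solid-angle formula
$d\upsilon_d=r^{1-d}(v\tr n)\,d\sigma$ and \eqref{eq:angle} show that norms on
$\partial K$ and on $\Sd$ are equivalent, and we use the same notation for
both.

We rely on two published results for Lipschitz domains. The first is the
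solvability of the regularity problem \citep{JerisonKenig1981, Verchota1984,
DahlbergKenig1987}; see also \citet[Chapter~2]{Kenig1994}. There are $p_0>2$
and $C$, depending only on $d$ and $L$, with the following property. Let $w$ be
harmonic in $K$ and continuous on $\overline K$, with Lipschitz boundary
values. Then $\nabla w$ has nontangential limits almost everywhere, their
tangential part is the tangential gradient $\nabla_Tw$ of the boundary values,
and the nontangential maximal function $(\nabla w)^*$ satisfies
\begin{equation}\label{eq:reg}
  \norm{(\nabla w)^*}_p\le C\,\norm{w|_{\partial K}}_{1,p},
  \qquad p\in\{2,p_0\}.
\end{equation}

For the second, put $\Phi(t)=t^{1-d/2}/(d-2)$ if $d\ge3$ and
$\Phi(t)=-\frac12\log t$ if $d=2$. Let $G$ be the Green function of $K$ with
singularity $\Phi(\norm{x}^2)$ at the origin. Then
$d\omega_K=-\partial_nG\,d\sigma$ \citep{Dahlberg1977}. Hence $\omega_K$ has a
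density $h$ with respect to $\upsilon_d$, and since $\nabla_TG=0$,
\begin{equation}\label{eq:gradG}
  -r^{d-1}\nabla G=hN
  \quad\text{on }\partial K,
  \qquad
  N=(v\tr n)\,n.
\end{equation}
Applying \eqref{eq:reg} to $\Phi(\norm{x}^2)-G$ shows that $\norm{h}_2\le C$.

The vector $N$ is the projection of $v$ onto the normal line. The following
identity for two such projections dictates the vector field in the Rellich
argument.

\begin{lemma}\label{lem:reflect}
Let $N$ and $N_0$ be the orthogonal projections of a unit vector $v$ onto two
lines through the origin. Put $Y=2N_0-v$ and
\[
  Q(z)=\norm{z}^2\,Y\tr N-2(Y\tr z)(N\tr z),
  \qquad z\in\R^d.
\]
Then $Q(N-N_0)=\norm{N}^2\,\norm{N-N_0}^2$.
\end{lemma}

\begin{proof}
We have $v\tr N=\norm{N}^2$ and $v\tr N_0=\norm{N_0}^2$. Therefore
$Y\tr(N-N_0)=-\norm{N-N_0}^2$ and $Y\tr N=2N_0\tr N-\norm{N}^2$. It follows
that
\[
  Q(N-N_0)=\norm{N-N_0}^2\,\bigl\{Y\tr N+2N\tr(N-N_0)\bigr\}
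  =\norm{N-N_0}^2\,\norm{N}^2.\qedhere
\]
\end{proof}

We next compare the exit law of $K$ with that of a uniformly close ball. The
normals of the two boundaries need not be close.

\begin{lemma}\label{lem:rellich}
Let $B$ be a ball containing the origin with $1/M\le r_B\le M$, and put
$g=\log(r/r_B)$. There are $\eta>0$ and $C$, depending only on $d$, $L$ and
$M$, such that $\norm{g}_\infty\le\eta$ implies
\begin{align}
  \norm{h-k}_p&\le C\,\norm{g}_{1,p},\qquad p\in\{2,p_0\},\label{eq:up}\\
  \norm{\nabla g}_2&\le C\,\bigl(\norm{h-k}_2+\norm{g}_2\bigr).\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
The Green function of $B=\{q>0\}$ with pole at the origin is
\[
  G_B(x)=\Phi\bigl(\norm{x}^2\bigr)
  -\Phi\Bigl(\norm{x}^2+\frac{m\,q(x)}{m+\norm{b}^2}\Bigr).
\]
The parameters $(m,b)$ range over a compact subset of $(0,\infty)\times\R^d$.
For a sufficiently small $\eta$, this formula therefore continues $G_B$
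harmonically to a neighborhood of the shell
$\Sigma=\{e^tr_B(v)v:\ |t|\le2\eta,\ v\in\Sd\}$. On $\Sigma$ its first three
derivatives are bounded by $C$, and $x\tr\nabla G_B\le-c$.

The function $w=G_B-G$ is harmonic in $K$. Its boundary value in direction $v$
is $\Gamma(v,g(v))$, where $\Gamma(v,t)=G_B(e^tr_B(v)v)$. We have
$\Gamma(v,0)=0$, $c\le-\partial_t\Gamma\le C$ and
$\norm{\nabla_v\Gamma}\le C|t|$. The chain rule gives, almost everywhere on
$\partial K$,
\begin{equation}\label{eq:wg}
  |w|\le C|g|,
  \qquad
  \norm{\nabla_Tw}\le C(\norm{\nabla g}+|g|),
  \qquad
  \norm{\nabla g}\le C(\norm{\nabla_Tw}+|g|).
\end{equation}

For $x\in\Sigma$ and $v=x/\norm{x}$, let $N_0(x)$ be the projection of $v$
onto the line spanned by $\nabla G_B(x)$. Define $h_0(x)>0$ by
$-\norm{x}^{d-1}\nabla G_B=h_0N_0$. Both $N_0$ and $h_0$ have $C^1$ norm at
most $C$. On $\partial B$, the function $h_0$ is the density of $\omega_B$,
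which is $k_B$. Hence $|h_0-k_B|\le C|g|$ on $\partial K$. Also
$\norm{k-k_B}_p\le\norm{g}_p$ by \eqref{eq:k}. With $h_0$ evaluated on
$\partial K$ from now on, we obtain
\begin{equation}\label{eq:h0k}
  \norm{h_0-k}_p\le C\norm{g}_p.
\end{equation}
By \eqref{eq:gradG}, on $\partial K$,
\begin{equation}\label{eq:gradw}
  r^{d-1}\nabla w=hN-h_0N_0=h_0(N-N_0)+(h-h_0)N.
\end{equation}

The vectors $hN$ and $h_0N_0$ lie in the convex cone
$\{z:v\tr z\ge c\norm{z}\}$. On this cone the function
$z\mapsto\norm{z}^2/v\tr z$, set to zero at the vertex, is Lipschitz with
constant $C$. Its values at the two vectors are $h$ and $h_0$. Thus
$|h-h_0|\le C\norm{\nabla w}$, and \eqref{eq:up} follows from \eqref{eq:reg},
\eqref{eq:wg} and \eqref{eq:h0k}.

For \eqref{eq:down}, let $Y$ be the vector field $2N_0(x)-x/\norm{x}$
multiplied by a smooth cutoff that is supported in $\Sigma$ and equals one on
the part where $|t|\le\eta$. That part contains $\partial K$, and $Y$ has
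$C^1$ norm at most $C$. Since $w$ is harmonic,
\[
  \operatorname{div}\bigl\{\norm{\nabla w}^2Y-2(Y\tr\nabla w)\nabla w\bigr\}
  =\norm{\nabla w}^2\operatorname{div}Y
  -2\sum_{i,j}\partial_iY_j\,\partial_iw\,\partial_jw.
\]
We integrate this identity, and $\operatorname{div}(w\nabla w)=\norm{\nabla w}^2$,
over $\theta K$ and let $\theta\uparrow1$. Radial approach is nontangential,
so \eqref{eq:reg} justifies the passage to the limit. With $Q$ as in
Lemma~\ref{lem:reflect} and $n=N/\norm{N}$, the result is
\begin{equation}\label{eq:rellich}
  \int_{\partial K}\frac{Q(\nabla w)}{\norm{N}}\,d\sigma
  \le C\int_K\norm{\nabla w}^2\,d\lambda
  =C\int_{\partial K}w\,\partial_nw\,d\sigma
  \le C\,\norm{g}_2\,\norm{\nabla w}_2,
\end{equation}
where the last norm is taken on the boundary.

The quadratic form $Q$ has bounded coefficients, and $c\le\norm{N}\le1$ by
\eqref{eq:angle}. Put $z=h_0(N-N_0)$. Lemma~\ref{lem:reflect} gives
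$Q(z)\ge c\norm{z}^2$, while $\norm{r^{d-1}\nabla w-z}\le|h-h_0|$ by
\eqref{eq:gradw}. Expanding $Q$ about $z$ and applying Young's inequality to
the cross term yields
\[
  Q(\nabla w)\ge c\,\norm{\nabla w}^2-C\,(h-h_0)^2.
\]
Inserted in \eqref{eq:rellich}, this gives
$\norm{\nabla w}_2\le C(\norm{h-h_0}_2+\norm{g}_2)$. Now \eqref{eq:down}
follows from \eqref{eq:wg} and \eqref{eq:h0k}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $K$ be a star body for which $\log r$ is $L$-Lipschitz.
There are constants $c,C>0$, depending only on $d$ and $L$, such that the error
of the chord sampler satisfies
\begin{equation}\label{eq:main}
  c\,\delta_1(K)^2\le\Hel^2\le\KL\le\chi^2\le C\,\delta_1(K)^2.
\end{equation}
\end{theorem}

\begin{proof}
If $1/M\le r_B\le M$, then $g=\log(r/r_B)$ and its gradient are bounded in
terms of $d$, $L$ and $M$. A function with bounded gradient and small $L^2$
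norm is uniformly small. Lemma~\ref{lem:rellich} therefore applies as soon as
$\norm{g}_2$ is below a threshold depending only on $d$, $L$ and $M$.

For the lower bound, take the ball of Theorem~\ref{thm:L2} with
$\Lambda=e^{\pi L}$, so that $\norm{g}_2\le C\Hel$. Since
$\norm{g}_{1,2}\le C$, we may assume that $\Hel$ is small enough for
Lemma~\ref{lem:rellich} to apply. Then \eqref{eq:down} gives
\begin{equation}\label{eq:step}
  \norm{g}_{1,2}^2\le C\norm{h-k}_2^2+C\Hel^2.
\end{equation}
As $g$ and $\nabla g$ are bounded, \eqref{eq:up} gives
$\norm{h-k}_{p_0}^{p_0}\le C\norm{g}_{1,p_0}^{p_0}\le C\norm{g}_{1,2}^2$. Let
$T\ge2$. Where $|h-k|\le T$, the bound $k\le2$ implies
$(\sqrt h+\sqrt k)^2\le2(h+k)\le6T$. Elsewhere
$(h-k)^2\le T^{2-p_0}|h-k|^{p_0}$. Hence
\[
  \norm{h-k}_2^2\le6T\,\Hel^2+CT^{2-p_0}\norm{g}_{1,2}^2.
\]
Because $p_0>2$, a large $T$ depending only on $d$ and $L$ allows the last
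term to be absorbed into the left side of \eqref{eq:step}. Thus
$\delta_1(K)\le\norm{g}_{1,2}\le C\Hel$.

For the upper bound, note that $k\ge c$, so $\chi^2\le C\norm{h-k}_2^2$. Let
$B$ be any ball containing the origin with $\norm{g}_{1,2}\le1$. Then
$\norm{\log r_B}_2\le\pi L+1$. The two terms of $\log r_B$ in \eqref{eq:ball}
are orthogonal, so $|\log m|$ and $\norm{b}$ are bounded, and
$1/M\le r_B\le M$ with $M$ depending only on $d$ and $L$. There is thus a
constant $c_0\in(0,1)$ such that Lemma~\ref{lem:rellich} applies to every ball
with $\norm{g}_{1,2}<c_0$. If $\delta_1(K)<c_0$, taking the infimum in
\eqref{eq:up} proves the claim. If $\delta_1(K)\ge c_0$, it follows from
$\norm{h}_2\le C$.
\end{proof}

\section{The Newton sampler}

Let $d\ge3$. The Newton sampler returns $r(V)V$ with probability
$r(V)/\{r(V)+s(V)\}$, and the other endpoint otherwise. Its law $\nu_K^*$ has
density $2r/(r+s)$.

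Its target also has a Brownian description. Let $e_K$ be the equilibrium
measure of $\overline K$. This is the unique measure on $\overline K$ whose
potential $\int\norm{x-y}^{2-d}\,de_K(x)$ is at most one for all $y$ and equals
one on $\overline K$ outside a polar set \citep{Landkof1972}. By the formula of
\citet{Chung1973}, the point at which $(Z_t)$ leaves $\overline K$ for the last
time has law
\[
  d\omega_K^*(x)=\norm{x}^{2-d}\,de_K(x).
\]
On a ball of radius one, $e_K$ is the uniform probability measure. The NKB
distribution is therefore the last-exit law of the ball, just as the PKB
distribution is its first-exit law. The classical Kelvin transformation
exchanges the two problems.

\begin{corollary}\label{cor:newton}
For $d\ge3$, Theorems~\ref{thm:L2} and~\ref{thm:main} remain true with
$(\omega_K,\nu_K)$ replaced by $(\omega_K^*,\nu_K^*)$. In particular, if
$\log r$ is $L$-Lipschitz, the Hellinger errors of the Poisson and Newton
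samplers agree up to a factor depending only on $d$ and $L$.
\end{corollary}

\begin{proof}
Let $K'$ be the star body with radial function $1/r$. By \eqref{eq:k},
$\nu_{K'}=\nu_K^*$ as laws of the direction. The inversion $x'=x/\norm{x}^2$
preserves directions and polar sets, and it maps $\overline K\setminus\{0\}$
onto the complement of $K'$. Harmonic measure is the balayage of the unit mass
at the origin, so
\[
  \int\norm{z-y'}^{2-d}\,d\omega_{K'}(z)\le\norm{y'}^{2-d},
  \qquad y\ne0,
\]
with equality for $y'\notin K'$ outside a polar set \citep{Landkof1972}. Let
$\gamma$ be the image of $\omega_{K'}$ under inversion. Since
$\norm{x'-y'}=\norm{x-y}/(\norm{x}\norm{y})$, the measure
$\norm{x}^{d-2}\,d\gamma(x)$ has the properties that define $e_K$. Thus
$\omega_{K'}=\omega_K^*$ as laws of the direction.

By \eqref{eq:ball}, the function $1/r_B=s_B/m$ is the radial function of the
ball $-B/m$. Hence $\delta_j(K')=\delta_j(K)$ for $j=0,1$. The ratio
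$\max r/\min r$ and the constant $L$ are also the same for $K$ and $K'$. It
remains to apply the two theorems to a dilate of $K'$.
\end{proof}

\section{Nearly spherical bodies}

Near the centered ball the leading term of the error can be computed. Fix
$0<\alpha<1$, write $r=e^f$, and let $h_f$ be the density of the exit law. We
use the standard fact that $f\mapsto h_f$ is continuously differentiable from a
neighborhood of zero in $C^{2,\alpha}(\Sd)$ to $C^{1,\alpha}(\Sd)$. It follows
from Schauder theory and the implicit function theorem, after the Dirichlet
problem for $\Phi(\norm{x}^2)-G$ has been transplanted to the unit ball
\citep[see][]{Henry2005}.

If $S_j$ is a spherical harmonic of degree $j$, the function $t^jS_j(v)$ of
$x=tv$ is harmonic. Hence $\int e^{jf}S_jh_f\,d\upsilon_d$ does not depend on
$f$. Differentiating at $f=0$ shows that the derivative of $f\mapsto h_f$
multiplies the component $f_j$ of degree $j$ by $-j$. It is thus the negative
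of the Dirichlet-to-Neumann map of the unit ball. By \eqref{eq:k}, the
derivative of $k$ multiplies $f_j$ by $-1$ for odd $j$ and by $0$ for even $j$.
For $r=e^{\varepsilon f}$ we obtain
\begin{equation}\label{eq:expansion}
  \chi^2=4\varepsilon^2\sum_{j\ge2}\lfloor j/2\rfloor^2\,\norm{f_j}_2^2
  +o(\varepsilon^2),
  \qquad\varepsilon\to0.
\end{equation}
The missing degrees $0$ and $1$ correspond to dilations and translations of the
ball. For $f=S_2$, orthogonality and \eqref{eq:ball} give
$\delta_0=|\varepsilon|\norm{S_2}_2$, so the first power of $\Hel$ in
Theorem~\ref{thm:L2} is optimal.

Exactness of the chord sampler is the conjunction of two properties of the exit
law:
\begin{enumerate}
\item[(i)] the line through the origin and $Z_\tau$ is uniformly distributed;
\item[(ii)] given this line, $Z_\tau$ has mean zero.
\end{enumerate}
For balls these are Corollaries~5.1 and~5.2 of \citet{AKS2010}, who suspected
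that the two properties are independent of each other. The derivative just
computed confirms this.

\begin{corollary}\label{cor:indep}
In every dimension $d\ge2$ there is a convex body with
$C^{2,\alpha}$ boundary that satisfies \textup{(i)} but not \textup{(ii)}, and
one that satisfies \textup{(ii)} but not \textup{(i)}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:L2}, it suffices to find a nonspherical convex body with
each property. A nonspherical ellipsoid centered at the origin satisfies (ii)
by symmetry.

Property (i) says that the even part of $h_f-1$ vanishes. This even part always
has mean zero. The Dirichlet-to-Neumann map is an isomorphism from the even
functions of mean zero in $C^{2,\alpha}$ onto those in $C^{1,\alpha}$. Fix
$S_3\ne0$. For small $\varepsilon$, the implicit function theorem gives an even
function $u_\varepsilon$, tending to zero in $C^{2,\alpha}$ as
$\varepsilon\to0$, such that $f=\varepsilon S_3+u_\varepsilon$ satisfies (i).
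The body is $C^2$ close to the unit ball and hence convex. By \eqref{eq:ball},
the odd part of $\log r_B$ is either zero or has a nonzero component of degree
one. The odd part of $f$ is $\varepsilon S_3$, so for $\varepsilon\ne0$ the
body is not a ball.
\end{proof}

\section{Discussion}

Among bodies with a given Lipschitz bound, the accuracy of the chord sampler
can be read from the radial function. One fits the $d+1$ parameters in
\eqref{eq:ball} to $\log r$ in the $H^1$ norm, and the residual gives the
Hellinger error of both samplers up to constants, without solving a boundary
value problem. No choice of starting point makes either sampler exact on a
nonspherical body. Corollary~\ref{cor:indep} shows that this rigidity belongs
to the uniform line and the endpoint rule together, since freeing either one
admits further bodies.

The constants in \eqref{eq:main} have not been optimized, and the argument does
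not determine their best dependence on $d$ and $L$. It also does not give the
exact order of the total variation distance, for which \eqref{eq:main} implies
only the bounds $c\,\delta_1(K)^2$ and $C\,\delta_1(K)$.

\begin{thebibliography}{99}

\bibitem[Agostiniani and Magnanini(2011)]{AgostinianiMagnanini2011}
Agostiniani, V. and Magnanini, R. (2011), `Stability in an overdetermined
problem for the Green's function', \emph{Annali di Matematica Pura ed
Applicata} 190, 21--31.

\bibitem[Agranovsky et~al.(2010)]{AKS2010}
Agranovsky, M., Khavinson, D. and Shapiro, H.~S. (2010), `Malmheden's theorem
revisited', \emph{Expositiones Mathematicae} 28, 337--350. Numbering as in
arXiv:0908.1837.

\bibitem[Calder\'on(1985)]{Calderon1985}
Calder\'on, A.~P. (1985), `Boundary value problems for the Laplace equation in
Lipschitzian domains', in \emph{Recent Progress in Fourier Analysis},
North-Holland, 33--48.

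\bibitem[Chen and Weth(2019)]{ChenWeth2019}
Chen, H. and Weth, T. (2019), `The Dirichlet problem for the logarithmic
Laplacian', \emph{Communications in Partial Differential Equations} 44,
1100--1139.

\bibitem[Chung(1973)]{Chung1973}
Chung, K.~L. (1973), `Probabilistic approach in potential theory to the
equilibrium problem', \emph{Annales de l'Institut Fourier} 23(3), 313--322.

\bibitem[Cupini and Lanconelli(2025)]{CupiniLanconelli2025}
Cupini, G. and Lanconelli, E. (2025), `On the harmonic characterization of the
spheres: a sharp stability inequality', \emph{Potential Analysis} 63,
1181--1207.

\bibitem[Dahlberg(1977)]{Dahlberg1977}
Dahlberg, B. E.~J. (1977), `Estimates of harmonic measure', \emph{Archive for
Rational Mechanics and Analysis} 65, 275--288.

\bibitem[Dahlberg and Kenig(1987)]{DahlbergKenig1987}
Dahlberg, B. E.~J. and Kenig, C.~E. (1987), `Hardy spaces and the Neumann
problem in $L^p$ for Laplace's equation in Lipschitz domains', \emph{Annals of
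Mathematics} 125, 437--465.

\bibitem[Duren(1983)]{Duren1983}
Duren, P.~L. (1983), \emph{Univalent Functions}, Springer.

\bibitem[Golzy and Markatou(2020)]{GolzyMarkatou2020}
Golzy, M. and Markatou, M. (2020), `Poisson kernel-based clustering on the
sphere: convergence properties, identifiability, and a method of sampling',
\emph{Journal of Computational and Graphical Statistics} 29, 758--770.

\bibitem[Henry(2005)]{Henry2005}
Henry, D. (2005), \emph{Perturbation of the Boundary in Boundary-Value Problems
of Partial Differential Equations}, Cambridge University Press.

\bibitem[Jerison and Kenig(1981)]{JerisonKenig1981}
Jerison, D.~S. and Kenig, C.~E. (1981), `The Neumann problem on Lipschitz
domains', \emph{Bulletin of the American Mathematical Society} 4, 203--207.

\bibitem[Kenig(1994)]{Kenig1994}
Kenig, C.~E. (1994), \emph{Harmonic Analysis Techniques for Second Order
Elliptic Boundary Value Problems}, American Mathematical Society.

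\bibitem[Landkof(1972)]{Landkof1972}
Landkof, N.~S. (1972), \emph{Foundations of Modern Potential Theory}, Springer.

\bibitem[Malmheden(1934)]{Malmheden1934}
Malmheden, H.~W. (1934), `Eine neue L\"osung des Dirichletschen Problems f\"ur
sph\"arische Bereiche', \emph{Kungliga Fysiografiska S\"allskapets i Lund
F\"orhandlingar} 4(17).

\bibitem[O'Hara(2012)]{OHara2012}
O'Hara, J. (2012), `Renormalization of potentials and generalized centers',
\emph{Advances in Applied Mathematics} 48, 365--392.

\bibitem[Preiss and Toro(2007)]{PreissToro2007}
Preiss, D. and Toro, T. (2007), `Stability of Lewis and Vogel's result',
\emph{Revista Matem\'atica Iberoamericana} 23, 17--55.

\bibitem[Sablica and Hornik(2026)]{SablicaHornik2026}
Sablica, L. and Hornik, K. (2026), `Direct simulation of Poisson and Newton
kernel distributions', arXiv:2610.32506.

\bibitem[Verchota(1984)]{Verchota1984}
Verchota, G. (1984), `Layer potentials and regularity for the Dirichlet problem
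for Laplace's equation in Lipschitz domains', \emph{Journal of Functional
Analysis} 59, 572--611.

\end{thebibliography}
\end{document}
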